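# The Price of Antagonism in Prescribed-Precision Bipartite Tracking under Common Noise

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper bounds the least control effort that keeps all bipartite consensus errors within a prescribed precision almost surely. The followers are identical chains of integrators, and one common Brownian motion enters with their inputs. For first-order followers on an undirected signed graph, the least fuel is found exactly: it depends only on the leader links and the antagonistic edges. In the same setting, the least total power obeys a bound with no explicit dependence on the network size. The best constant in this bound is exactly four times larger for signed graphs than for cooperative ones. For followers of any order on any structurally balanced, leader-rooted digraph, a signed sandpile determines the least suitably weighted power up to a factor depending only on the order. The lower bounds cover all causal controllers, and the matching controllers use exact models. As an application, changing only the signs in a string of $N$ vehicles can multiply the least power by a factor of order $N$.

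## I. INTRODUCTION

In bipartite consensus tracking (BCT), one group of followers tracks a leader and the other tracks its mirror image. Lewis [1] combines BCT with prescribed performance control [2] for stochastic multiagent systems, aiming at arbitrary precision after a preset time. The effort that this precision requires is not quantified there. The least possible effort marks how far any such design can be improved.

Signs usually play no part in questions of this kind. On a structurally balanced graph, Altafini's gauge transformation [3] turns BCT into cooperative tracking, and it preserves independent Brownian disturbances. However, all followers in [1] share one Brownian motion, and in its vehicle example they share the diffusion coefficient too. The gauge transformation does not preserve such a disturbance.

Earlier limits for noisy networks, such as [4] and [5], concern variances under linear feedback. Noise has also been studied as a cause of synchronization [6]. The feedback growth needed for almost sure safety is examined in [7]. For nondegenerate isotropic noise, the least power that confines a diffusion is given by a Dirichlet eigenvalue [8]. Common noise has rank one, so this formula does not apply. To our knowledge, none of these works gives the cost of precision on a signed graph under common noise.

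For integrator followers with common additive noise, this paper makes three contributions.

1) For first-order followers on undirected graphs, we find the least fuel and a power bound with the best constant (Theorem 1). Both are expressed through the leader links and antagonistic edges alone.

2) For every order and every topology allowed in [1], we determine the least weighted power up to a graph-independent factor (Theorem 2). Unit weights are allowed on undirected and weight-balanced graphs. Relaxing almost sure precision to mean-square precision saves at most such a factor.

3) On undirected graphs of bounded degree with unit edge weights, we show how the order affects whether the total power can be independent of the size (Corollary 1). For a fixed number of leader links and antagonistic edges, it is always so at order one. It depends on the graph at order two, and it is impossible from order three on.

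Section II collects the tools, and Section III states the problem. The controllers are built in Section IV and analyzed in Section V. Section VI gives examples, and Section VII concludes.

**Notations:** $\mathbf 1$ is the all-ones vector, and vector inequalities are componentwise. $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_\omega^2=\sum_i\omega_ix_i^2$. The least singular value of $H$ is $\hbar(H)$. $W$ is a scalar standard Brownian motion. We write $\langle F\rangle=\limsup_{T\to\infty}T^{-1}E\int_0^TF\,dt$. For the order $n$, we set $\theta=2/(2n-1)$. Positive constants $C_n$ depend only on $n$ and may change between occurrences.

## II. PRELIMINARY KNOWLEDGE

### A. Graph Theory

There are $N$ followers. Follower $i$ listens to follower $j\ne i$ with signed weight $a_{ij}$, and to the leader with signed weight $b_i$. Define

$$H_{ii}=|b_i|+\sum_j|a_{ij}|,\qquad H_{ij}=-a_{ij}\quad(j\neq i),$$

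$$c=H\mathbf 1,\qquad c_i=|b_i|+2\sum_{j:\,a_{ij}<0}|a_{ij}|,\qquad m=\sum_ic_i. \tag{1}$$

Cooperative edges contribute nothing to $c$ or $m$. The graph is *undirected* if $a_{ij}=a_{ji}$, and *cooperative* if all $a_{ij}\ge0$. The topology assumption of [1] is in force throughout.

*Assumption 1:* The leader reaches every follower by a directed path. There are signs $s_i\in\{\pm1\}$ with $s_is_ja_{ij}\ge0$ and $s_ib_i\ge0$.

*Definition 1:* A positive vector $\omega$ is *balancing* if $\omega_jH_{jj}\ge\sum_i\omega_i|a_{ij}|$ for all $j$.

The vector $\mathbf 1$ is balancing on undirected graphs, and on digraphs whose absolute weights are balanced at each follower. In general, one may take $\omega=\hat H^{-T}\mathbf 1$, where $\hat H$ is the nonsingular M-matrix obtained by replacing $a_{ij}$ with $|a_{ij}|$.

*Lemma 1:*

(i) For every set $A$ of followers, there is a unique $\psi$ with $H\psi=0$ on $A$ and $\psi=1$ off $A$. It satisfies $|\psi_i|\le1$ for all $i$. On a cooperative graph, $\psi\ge0$. The matrix $H$ is nonsingular.

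(ii) If $\omega$ is balancing and $k\in\{1,2\}$, then $\sum_i\omega_i\,\mathrm{sgn}(x_i)|x_i|^k(Hx)_i\ge0$ for all $x$.

*Proof:* (i) Let $H\psi=0$ on $A$. Suppose that $\max_j|\psi_j|$ is positive and is attained only in $A$. At a maximizer $i$, the equation $H_{ii}\psi_i=\sum_ja_{ij}\psi_j$ forces $b_i=0$ and makes every neighbor of $i$ a maximizer. Following a path back to the leader gives a contradiction.

This maximum principle shows that every principal submatrix of $H$ is nonsingular, and it gives the bound. On a cooperative graph, the same argument excludes a negative minimum.

(ii) Use $|x_i|^k|x_j|\le\frac{k}{k+1}|x_i|^{k+1}+\frac1{k+1}|x_j|^{k+1}$, the inequality $\sum_j|a_{ij}|\le H_{ii}$, and Definition 1. ∎

### B. Signed Sandpile

Displace all followers by a common amount $r$, and let each push back only after its consensus error has reached 1. Let $\ell(r)$ be the accumulated push. The errors are then

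$$q(r)=H\big(r\mathbf 1-\ell(r)\big)=rc-H\ell(r). \tag{2}$$

Precisely, start with $\ell(0)=0$. Put $A(r)=\{i:q_i(r)=1\}$, and let $\psi(r)$ be given by Lemma 1(i) for $A(r)$. Continue $\ell$ with the slope

$$\ell'(r)=\phi(r):=\mathbf 1-\psi(r).$$

*Lemma 2:* The construction has breakpoints $0=r_0<r_1<\dots<r_K$, with $K\le N$ and $r_1=1/\max_ic_i$. Moreover:

(i) Each $q_i$ is nondecreasing and goes from 0 to 1.

(ii) Both $\ell(r)$ and $\phi(r)$ vanish off $A(r)$.

(iii) $\phi=0$ before $r_1$, and $\phi=\mathbf 1$ after $r_K$.

(iv) $0\le\phi\le\mu\mathbf 1$, where $\mu=2$ in general and $\mu=1$ on cooperative graphs.

*Proof:* We have $q'=H\psi$, which vanishes on $A$. For $i\notin A$,

$$(H\psi)_i=|b_i|+\sum_j\big(|a_{ij}|-a_{ij}\psi_j\big)\ge0 .$$

Thus $q$ is nondecreasing and $A$ only grows. While some follower is outside $A$, we have $\psi\neq0$ and hence $H\psi\ne0$. Another follower therefore joins $A$ after a finite increase of $r$. When all have joined, $\psi=0$. The remaining claims follow from the construction and Lemma 1(i). ∎

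The next lemma shows that the sandpile is almost the shortest correction that makes the errors small.

*Lemma 3:* Let $\omega$ be balancing. If $\|c-Hw\|_\infty\le1/(2r)$, then $\|\ell(r)\|_\omega\le3r\|w\|_\omega$.

*Proof:* Put $x=\ell(r)-rw$. Then $Hx=r(c-Hw)-q(r)$, so $\|Hx\|_\infty\le3/2$.

Let $J=\{i:|x_i|>r|w_i|\}$. For $i\in J$, the number $\ell_i=x_i+rw_i$ is nonzero and has the sign of $x_i$. Hence $x_i>0$, $q_i=1$ and $(Hx)_i\le-1/2$. Lemma 1(ii) with $k=2$ gives

$$\sum_{i\in J}\omega_ix_i^2\le3\sum_{i\notin J}\omega_ix_i^2 .$$

The last sum is at most $r^2\|w\|_\omega^2$. Thus $\|x\|_\omega\le2r\|w\|_\omega$, and the claim follows. ∎

*Remark 1:* On cooperative graphs, $\ell$ is the odometer of a divisible sandpile [9] with absorption at the leader. Its size-independent support is the principle behind local PageRank algorithms [10]. For symmetric $H$, it is a rescaled Lasso path [11]. Pivoting in at most $N$ steps for diagonally dominant matrices goes back to [12].

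### C. Scalar Confinement

The first lemma is classical; compare [8].

*Lemma 4:* Let $d\zeta=w\,dt+\beta\,dW$, with $\beta$ constant and $E\int_0^Tw^2dt<\infty$ for all $T$. If $|\zeta|<1$ almost surely from some fixed time on, then

$$\liminf_{T\to\infty}T^{-1}E\int_0^Tw^2dt\ge\pi^2\beta^4/4 .$$

*Proof:* Assume $\beta\ne0$. Take $0<\alpha<\pi/2$ and $Z=\alpha\tan(\alpha\zeta)$. From the fixed time on, $-2\ln\cos(\alpha\zeta)$ is bounded and has drift

$$2Zw+\beta^2(\alpha^2+Z^2)\ge\beta^2\alpha^2-w^2/\beta^2 .$$

Average this inequality and let $\alpha\uparrow\pi/2$. ∎

For $r>0$, define

$$dX_r=-Z_r\,dt+dW,\qquad Z_r=\frac{\pi}{2r}\tan\frac{\pi X_r}{2r},\qquad X_r(0)=0, \tag{3}$$

and put $X_0=0$. This is the taboo process [13], and $Z_r$ is a multiple of the transformed error used in [1]. We need the joint behavior of different widths under the same noise.

*Lemma 5:* Almost surely, $|X_r-X_{r'}|<r-r'$ at all times, for any fixed $0\le r'<r$. For $0<r'\le r$,

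$$\lim_{T\to\infty}\frac1TE\int_0^TZ_rZ_{r'}\,dt=\frac{\pi^2}{4r^2}\Big(2-\frac{r'}r\Big). \tag{4}$$

*Proof:* **Step 1: one width.** Put $\alpha=\pi/(2r)$ and $V=-2\ln\cos(\alpha X_r)$. Itô's formula gives

$$dV=(\alpha^2-Z_r^2)\,dt+2Z_r\,dW,\qquad dZ_r=(\alpha^2+Z_r^2)\,dW. \tag{5}$$

Localization shows that $|X_r|<r$ at all times and that $E\int_0^TZ_r^2dt\le\alpha^2T$. Since $V\le Z_r^2/\alpha^2$, we have $(EV)'\le\alpha^2(1-EV)$, and so $EV\le1$. Averaging (5) proves (4) for $r'=r$.

**Step 2: nesting.** Let $0<r'<r$. The difference $X_r-X_{r'}$ is continuously differentiable, with derivative $Z_{r'}-Z_r$. Suppose that it reaches $r-r'$ for a first time. Then $r-X_r=r'-X_{r'}=:d$ lies in $(0,2r')$, and

$$Z_r=\frac\pi{2r}\cot\frac{\pi d}{2r}>\frac\pi{2r'}\cot\frac{\pi d}{2r'}=Z_{r'},$$

because $x\cot x$ decreases strictly on $(0,\pi)$. The derivative is negative, which is a contradiction. The value $-(r-r')$ is excluded by symmetry.

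**Step 3: covariance.** Put $\rho=r'/r$ and $D=X_{r'}-\rho X_r$. If $X_r\ge0$ and $d=r-X_r$, Steps 1 and 2 give $-(1-\rho)d<D<\rho d$. Also $0\le Z_r\le1/d$. By symmetry, $|Z_rD|\le1$ in all cases.

By (3) and (5), the drift of $Z_rD$ is

$$-Z_rZ_{r'}+\rho Z_r^2+(1-\rho)(\alpha^2+Z_r^2).$$

Its diffusion coefficient is $O(1+|Z_r|)$, so its stochastic integral is a martingale. Since $Z_rD$ is bounded, the averaged drift tends to zero. With Step 1, this gives (4). ∎

At higher orders, an estimate takes the place of the identity (4).

*Lemma 6:* For $n\ge1$ and $r>0$, there are processes $Y_r,U_r$, adapted to $W$, such that $Y_r$ starts from rest, $\sup_tEU_r^2<\infty$, and

$$dY_r^{(n-1)}=U_r\,dt+dW,\qquad |Y_r|<r/3,$$

$$\limsup_{T\to\infty}\Big|\frac1TE\int_0^TU_rU_{r'}\,dt\Big|\le C_n\max(r,r')^{-\theta}. \tag{6}$$

*Proof:* Let $d\xi=-3\tan\xi\,dt+dW$ with $\xi(0)=0$. The drift of $V=\sec^4\xi$ is $V(2-2\tan^2\xi)$, which is at most a constant minus $V$. Hence $|\xi|<\pi/2$ and $\sup_tE\sec^4\xi<\infty$.

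Solve $(1+d/dt)^{n-1}Y=\xi$ from rest. Then $|Y|<2$, and the derivatives of $Y$ up to order $n-1$ are bounded by $C_n$. We have $dY^{(n-1)}=U\,dt+dW$, where

$$U=-3\tan\xi-\sum_{j=0}^{n-2}\binom{n-1}{j}Y^{(j+1)} .$$

Itô's formula gives $dU=\alpha\,dt+\beta\,dW$, with $|\alpha|\le C_n\sec^3\xi$ and $|\beta|\le C_n\sec^2\xi$.

Choose $\tau$ by $\tau^{n-1/2}=r/6$. Apply this construction to the Brownian motion $\tau^{-1/2}W(\tau\,\cdot)$, and set $Y_r(t)=\tau^{n-1/2}Y(t/\tau)$. The rescaled processes satisfy

$$|Y_r^{(n-1)}|\le C_n\tau^{1/2},\qquad E|\alpha_r|\le C_n\tau^{-3/2},\qquad E\beta_r^2\le C_n\tau^{-2}.$$

For $r'\le r$, the product $U_rY_{r'}^{(n-1)}$ has bounded mean and a square-integrable diffusion coefficient. Its drift is $U_rU_{r'}+\alpha_rY_{r'}^{(n-1)}+\beta_r$. The last two terms have absolute mean at most $C_n/\tau$, which proves (6). ∎

## III. PROBLEM FORMULATION

Follower $i$ has a deterministic initial state and obeys

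$$dy_i^{(n-1)}=(u_i+f_i)\,dt+g\,dW,\qquad g>0,$$

where $u_i$ is the total actuator output and $f_i$ is a drift. The vehicles in [1] have this form, with $n=2$ and $g=0.2$.

For a leader signal $y_0\in C^n$, put $e_i=y_i-s_iy_0$ and $v_i=u_i+f_i-s_iy_0^{(n)}$. Thus $v_i$ is the effort left after drift compensation and feedforward. The tracking errors $e$ and the bipartite consensus errors $z$ of [1] satisfy

$$de^{(n-1)}=v\,dt+g\mathbf 1\,dW,\qquad z=He. \tag{7}$$

A *control* is any process $v$ that is progressively measurable in a filtration for which $W$ is a Brownian motion, with $E\int_0^T\|v\|^2dt<\infty$ for all $T$. Centralized, adaptive and randomized schemes are included.

*Control Objective:* For a precision $\sigma>0$ and a settling time $T_s>0$,

$$|z_i(t)|<\sigma\quad\text{for all }i\text{ and all }t\ge T_s,\quad\text{almost surely}. \tag{8}$$

Taking infima over the controls that achieve (8), define the least *fuel* and *power* by

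$$F=\inf\Big\langle\sum_i|v_i|\Big\rangle,\qquad P_\omega=\inf\big\langle\|v\|_\omega^2\big\rangle,\qquad P=P_{\mathbf 1}.$$

Let $P^{\rm ms}_\omega\le P_\omega$ be the least power when (8) is relaxed to $Ez_i(t)^2\le\sigma^2$ for all $i$ and $t\ge T_s$.

By Brownian scaling, powers are proportional to $g^2(g/\sigma)^\theta$. For $n=1$, fuel is proportional to $g^2/\sigma$. **All constructions and proofs below use $g=\sigma=1$.**

For upper bounds, we may also start from rest. Indeed, one can add to $e$ its initial Taylor polynomial, multiplied by a smooth cutoff that equals 1 near zero and vanishes before $T_s$. Long-run averages are unchanged.

*Remark 2:* Lower bounds on $P_\omega$ apply however $v$ is produced, so they cover unknown drifts and actuator faults. Suppose that $v_i$ is a linear function of the actuator commands, of norm at most $\bar l$, plus a remainder of total weighted power at most $D^2$. By the triangle inequality, the commands need weighted power at least $(\sqrt{P_\omega}-D)_+^2/\bar l^{\,2}$.

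## IV. CONTROLLER DESIGN

### A. First-Order Followers

Let $\psi^k$ be the value of $\psi$ on $(r_{k-1},r_k)$. Then $\psi^1=\mathbf 1$, and we put $\psi^{K+1}=0$. Choose

$$v=-\sum_{k=1}^K(\psi^k-\psi^{k+1})Z_{r_k}. \tag{9}$$

The coefficients $\psi^k-\psi^{k+1}$ sum to $\mathbf 1$. Hence the solution of (7) is

$$e=\sum_{k=1}^K(\psi^k-\psi^{k+1})X_{r_k}=\sum_{k=1}^K\psi^k\,(X_{r_k}-X_{r_{k-1}}).$$

Since $H\psi^k\ge0$, Lemmas 2 and 5 give

$$|z_i|<\sum_{k=1}^K(H\psi^k)_i\,(r_k-r_{k-1})=q_i(r_K)=1 .$$

Thus (9) achieves (8).

### B. Followers of Arbitrary Order

For $k\in\mathbb Z$, define

$$\bar\phi^k=2^{-k}\big(\ell(2^{k+1})-\ell(2^k)\big),\qquad d_k=\bar\phi^k-\bar\phi^{k-1}.$$

By Lemma 2(iii), only finitely many $d_k$ are nonzero, and they sum to $\mathbf 1$. Choose

$$v=\sum_kd_kU_{2^k}. \tag{10}$$

Since $Y_{2^k}\to0$ as $k\to-\infty$, summation by parts gives

$$e=\sum_kd_kY_{2^k}=\sum_k(\mathbf 1-\bar\phi^k)(Y_{2^{k+1}}-Y_{2^k}).$$

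Here $|Y_{2^{k+1}}-Y_{2^k}|<2^k$. Moreover, (2) gives

$$H(\mathbf 1-\bar\phi^k)=2^{-k}\big(q(2^{k+1})-q(2^k)\big)\ge0 .$$

The resulting bound on $|z_i|$ telescopes to $|z_i|<1$. Thus (10) also achieves (8).

*Remark 3:* Superposing elements of different widths is the idea of the Prandtl–Ishlinskii hysteresis model [14]. Its reflecting elements have a nesting property like that in Lemma 5, but under Brownian input they use infinite power.

*Remark 4:* With an exact model and the leader signal, each follower can recover $W$ from its own state and input. Controllers (9) and (10) then need no online exchange among followers. Their coefficients are computed offline from the whole graph.

## V. PERFORMANCE ANALYSIS

*Theorem 1:* Let $n=1$, and let the graph be undirected.

(a) The least fuel is

$$F=\frac{g^2m}{2\sigma}=\frac{g^2}{2\sigma}\Big(\sum_i|b_i|+4\sum_{i<j:\ a_{ij}<0}|a_{ij}|\Big).$$

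(b) The least power satisfies

$$\frac{\pi^2g^4}{4\sigma^2}\,\frac{\sum_ic_i^4}{\|H\|^2}\ \le\ P\ \le\ \kappa\,\frac{\pi^2g^4}{4\sigma^2}\sum_ic_i^2, \tag{11}$$

with $\kappa=4$ for signed graphs and $\kappa=1$ for cooperative graphs. Neither value of $\kappa$ can be reduced.

*Proof:* (a) The matrix $H$ is symmetric, diagonally dominant and nonsingular, so it is positive definite. Under (8), the process $e^THe$ is bounded after $T_s$ and has drift $2z^Tv+m$. Therefore

$$\lim_{T\to\infty}T^{-1}E\int_{T_s}^T(-z^Tv)\,dt=m/2. \tag{12}$$

Since $|z_i|<1$, this gives $F\ge m/2$.

Conversely, fix $\eta\in(0,1)$ and take $v_i=-h(z_i)$, where

$$h(x)=\mathrm{sgn}(x)\,\frac{(|x|-1+\eta)_+^2}{(1-|x|)^2}.$$

The function $\sum_i\int_0^{z_i}h(x)\,dx$ diverges at the boundary of the unit cube. Its drift is $-v^THv+\frac12\sum_ic_i^2h'(z_i)$. Since $h'=o(h^2)$ near $\pm1$, this drift is at most a constant minus $\hbar(H)\|v\|^2/2$.

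Localization proves (8) and the square integrability of $v$. Finally, $-z^Tv\ge(1-\eta)\sum_i|v_i|$. Hence (12) gives $F\le m/(2-2\eta)$, and we let $\eta\downarrow0$.

(b) The lower bound follows by applying Lemma 4 to each equation $dz_i=(Hv)_i\,dt+c_i\,dW$ and summing. The rest takes three steps.

**Step 1: the power of (9).** Put

$$\Phi_i(x)=\phi_i(1/x),\qquad Q(x,y)=3\Big(\frac{\min(x,y)}{\max(x,y)}\Big)^2 .$$

Direct integration shows that the right side of (4) equals

$$\frac{\pi^2}4\int_0^{1/r}\!\!\int_0^{1/r'}Q(x,y)\,dy\,dx .$$

Also, for almost every $x$, the value $\Phi_i(x)$ is the sum of $\psi_i^k-\psi_i^{k+1}$ over the $k$ with $x<1/r_k$. Thus (9) satisfies

$$\langle v_i^2\rangle=\frac{\pi^2}4\int_0^\infty\!\!\int_0^\infty\Phi_i(x)\Phi_i(y)Q(x,y)\,dy\,dx .$$

Use symmetry, the bounds $0\le\Phi_i\le\mu$, and $\int_0^xQ(x,y)\,dy=x$. They give

$$P\le\frac{\pi^2}4\,\mu I,\qquad I:=2\sum_i\int_0^\infty x\,\Phi_i(x)\,dx=2\int_0^\infty\frac{\mathbf 1^T\phi(r)}{r^3}\,dr. \tag{13}$$

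**Step 2: a conservation law.** By Lemma 2(ii), we have $\mathbf 1^T\phi=q^T\phi$ and $\ell^Tq'=0$. Since $H$ is symmetric and $H\phi=c-q'$,

$$\mathbf 1^T\phi=r\,c^T\phi-\ell^TH\phi=r\,c^T\phi-c^T\ell .$$

Define $\gamma=\int_0^\infty\phi(r)r^{-2}dr=\int_0^\infty\Phi(x)\,dx$. Integration by parts gives $\int_0^\infty\ell(r)r^{-3}dr=\gamma/2$. It follows that $I=c^T\gamma$.

On the other hand,

$$\|\gamma\|^2=2\sum_i\int_0^\infty\Phi_i(x)\int_0^x\Phi_i(y)\,dy\,dx\le\mu I .$$

Therefore $I\le\|c\|\sqrt{\mu I}$, and so $I\le\mu\|c\|^2$. With (13), this proves (11) for $\kappa=\mu^2$.

**Step 3: sharpness.** Take any cooperative undirected graph with all $b_i=b>0$. The mean of the $z_i$ has drift $b\bar v$ and diffusion coefficient $b$, where $\bar v$ is the mean of the $v_i$. Lemma 4 and $\|v\|^2\ge N\bar v^2$ give $P\ge\pi^2Nb^2/4$. So the upper bound with $\kappa=1$ is attained.

Next, take a star with $k$ leaves and edge weights $-1$. Link only its center to the leader, with weight 1. Then $c_i=2k+1$ at the center and $c_i=2$ at the leaves. The central row of $H$ has squared norm $(k+1)^2+k$. Lemma 4 for the central error gives

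$$\frac{P}{(\pi^2/4)\|c\|^2}\ge\frac{(2k+1)^4}{\big((k+1)^2+k\big)\big((2k+1)^2+4k\big)}\longrightarrow4$$

as $k\to\infty$. ∎

The two sides of (11) can be far apart on a particular graph. The next theorem gives the correct order on each graph, for followers of every order.

*Theorem 2:* Let $n\ge1$, let the signed digraph satisfy Assumption 1, and let $\omega$ be balancing. Define

$$\Gamma=g^2\Big(\frac g\sigma\Big)^{\theta}\int_0^\infty\frac{\|\ell(r)\|_\omega^2}{r^{3+\theta}}\,dr .$$

Then

$$C_n^{-1}\,\Gamma\le P_\omega^{\rm ms}\le P_\omega\le C_n\,\Gamma, \tag{14}$$

and controller (10) achieves the upper bound.

*Proof:* **Step 1: upper bound.** By (6), controller (10) satisfies

$$\langle\|v\|_\omega^2\rangle\le C_n\sum_{j,k}\|d_j\|_\omega\|d_k\|_\omega\,2^{-\theta(j+k)/2}\,2^{-\theta|j-k|/2}\le C_n\sum_k2^{-\theta k}\|d_k\|_\omega^2 .$$

The vector $\ell$ is nonnegative and nondecreasing. Hence $\|d_k\|_\omega\le3\cdot2^{-k}\|\ell(2^{k+1})\|_\omega$. The $k$-th term is thus at most $C_n$ times the part of $\Gamma$ over $[2^{k+1},2^{k+2}]$. Summing proves the upper bound.

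**Step 2: an impulse response for an arbitrary control.** Let $v$ have finite power and satisfy $Ez_i(t)^2\le1$ for $t\ge T_s$.

For a square-integrable random vector $G$, write its componentwise orthogonal projection onto the Wiener integrals as $\int_0^\infty K_G(s)\,dW(s)$, with $K_G$ deterministic. The map $G\mapsto K_G$ is a linear $L^2$ contraction in each component. If $G$ is known at time $t$, then $K_G(s)=0$ for almost every $s>t$.

Choose a jointly measurable version of $K_{v(t)}(s)$. Integrating (7) gives, for $s<t$,

$$K_{e(t)}(s)=\frac{(t-s)^{n-1}}{(n-1)!}\mathbf 1+\int_s^t\frac{(t-t')^{n-1}}{(n-1)!}K_{v(t')}(s)\,dt' .$$

Fix $T\ge L>0$. For $0\le t\le L$, define

$$R(t)=\frac1T\int_{T_s}^{T_s+T}K_{e(s+t)}(s)\,ds .$$

Then $R^{(n-1)}(0)=\mathbf 1$, and $R^{(n)}(t)$ is the corresponding average of $K_{v(s+t)}(s)$. Jensen's inequality, Fubini's theorem and the contraction property give

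$$\int_0^L\|R^{(n)}\|_\omega^2\,dt\le J:=\frac1TE\int_0^{T_s+T+L}\|v\|_\omega^2\,dt,\qquad\int_0^L(HR)_i^2\,dt\le\frac{T+L}T\le2. \tag{15}$$

**Step 3: one correction at each scale.** This step follows the trace method of interpolation theory [15]. Fix a smooth probability density $\chi$ with compact support in $(0,1)$. For $0<\tau\le L$, put

$$w_\tau=\int_0^1\chi(x)\big(\mathbf 1-R^{(n-1)}(\tau x)\big)\,dx .$$

Integrating by parts $n-1$ times and using (15), we obtain

$$\|c-Hw_\tau\|_\infty\le\sqrt2\,\|\chi^{(n-1)}\|_{L^2}\,\tau^{1/2-n}=:\frac1{2r(\tau)} .$$

Lemma 3 now gives $\|\ell(r(\tau))\|_\omega\le3r(\tau)\|w_\tau\|_\omega$. By Jensen's and Hardy's inequalities,

$$\int_0^L\frac{\|w_\tau\|_\omega^2}{\tau^2}\,d\tau\le\int_0^L\frac{\|\mathbf 1-R^{(n-1)}(t)\|_\omega^2}{t^2}\,dt\le4J .$$

Consequently,

$$\int_0^L\frac{\|\ell(r(\tau))\|_\omega^2}{r(\tau)^2\,\tau^2}\,d\tau\le36J .$$

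The left side does not depend on $T$. Let $T\to\infty$ and then $L\to\infty$. The measure $\tau^{-2}d\tau$ equals $r^{-1-\theta}dr$ up to a factor depending only on $n$. We conclude that $\Gamma\le C_n\langle\|v\|_\omega^2\rangle$. ∎

*Corollary 1:* Let all nonzero weights have modulus 1, let $H_{ii}\le\Delta$ for all $i$, and let $\mathbf 1$ be balancing. Measure $P$ in units of $g^2(g/\sigma)^\theta$. The following hold, with implied constants depending only on $n$ and $\Delta$ unless stated otherwise.

(a) If $n=1$, then $P\asymp m$.

(b) If $n\ge2$, then $m+N\hbar(H)^\theta\lesssim P\lesssim m^\theta N^{1-\theta}$.

(c) If $n=2$ and the followers form an undirected path, then $P\asymp m$.

(d) If $n\ge2$ and the graph is cooperative and undirected, with algebraic connectivity at least $\lambda>0$, then $P\asymp m^\theta N^{1-\theta}$. Here the constants also depend on $\lambda$.

(e) If $n\ge3$ and the graph is undirected, then $P\gtrsim N^{(2n-5)/(2n-1)}$.

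*Proof:* By Theorem 2, it suffices to estimate $\Gamma$.

For (a) and (b), Lemma 2 and Lemma 1(ii) with $k=1$ give

$$\mathbf 1^T\ell=q^T\ell=r\,c^T\ell-\ell^TH\ell\le2r^2m .$$

Since $0\le\ell_i\le2r$, it follows that $\|\ell\|^2\le4r^2\min(rm,N)$. Also $\ell=0$ for $r\le1/(2\Delta)$. Integration proves both upper bounds.

For $r\ge2$, we have $(H\ell)_i\ge r/2$ wherever $c_i\ne0$. There are at least $m/(2\Delta)$ such indices. The absolute row and column sums of $H$ are at most $2\Delta$, so $\|H\|\le2\Delta$. Hence $\|\ell\|^2\gtrsim r^2m$, and $\Gamma\gtrsim m$.

Moreover, $\|r\mathbf 1-\ell\|=\|H^{-1}q\|\le\sqrt N/\hbar(H)$. Thus $\|\ell\|\ge r\sqrt N/2$ for $r\ge2/\hbar(H)$. This gives $\Gamma\gtrsim N\hbar(H)^\theta$.

For (c), embed the path in $\mathbb Z$. Mark its two ends and the nodes with $c_i\ne0$. For $r\ge1/(2\Delta)$, set $k=\lceil\sqrt{2r}\rceil$. Take the indicator of the points within distance $2k+1$ of a mark, and convolve it twice with the uniform distribution on $\{-k,\dots,k\}$. Call the result $w$.

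Then $w=1$ at each mark and at its neighbors, so $H(\mathbf 1-w)$ vanishes at the marks. At the other nodes, it is a second difference of $w$, of modulus at most $4/(2k+1)^2\le1/(2r)$. Also $\|w\|^2\lesssim m\sqrt r$. Lemma 3 gives

$$\Gamma\lesssim m\int_{1/(2\Delta)}^\infty r^{-7/6}\,dr\lesssim m .$$

For (d), note that $m$ is the number of leader links. Write $x=\bar x\mathbf 1+x^\perp$, with $x^\perp$ orthogonal to $\mathbf 1$. Then

$$m\bar x^2\le2\sum_i|b_i|x_i^2+2\|x^\perp\|^2,\qquad\lambda\|x^\perp\|^2+\sum_i|b_i|x_i^2\le x^THx .$$

Hence $\hbar(H)\gtrsim m/N$, and (b) applies.

For (e), the Cauchy–Schwarz inequality along a path from follower $i$ to the leader gives $x_i^2\le N\,x^THx$. Thus $\hbar(H)\ge N^{-2}$, and (b) applies again. ∎

*Remark 5:* The balancing hypothesis cannot be dropped from (a). Let follower 1 listen only to the leader, and let all others listen only to follower 1, with weights $+1$. Then $m=\Delta=1$. However, (8) forces $|e_i|<2$ for every $i$, so Lemma 4 gives $P\ge\pi^2N/16$.

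## VI. EXAMPLES

*Numerical Example:* Take two first-order followers with $g=\sigma=1$, $b_1=1$ and $b_2=0$, joined by an undirected edge.

If the edge has weight $+1$, then $c=(1,0)^T$ and the breakpoints are $1$ and $3$. Controller (9) gives $e_1=(X_1+X_3)/2$ and $e_2=X_3$. By (4),

$$P\le\frac{13}{27}\cdot\frac{\pi^2}4 .$$

If the edge has weight $-1$, then $c=(3,2)^T$ and the breakpoints are $1/3$ and $1$. Now $e_1=(3X_{1/3}-X_1)/2$ and $e_2=X_1$. Lemma 4 for $z_1$, together with (4), gives

$$\frac{81}5\cdot\frac{\pi^2}4\le P\le19\cdot\frac{\pi^2}4 .$$

Changing one sign multiplies the least power by more than 33, and the least fuel by exactly 5.

*Practical Example:* Arrange $N$ of the vehicles in [1] in a bidirectional string with unit weights and one leader link. Let $k$ of its edges be antagonistic. Then $m=1+4k$, and Corollary 1(c) gives

$$P\asymp(1+k)\,g^{8/3}\sigma^{-2/3},$$

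with absolute constants. In a cooperative string, the total disturbance-rejection power stays bounded as $N$ grows, although every vehicle is disturbed. If the two groups alternate, every controller needs order $N$ times as much.

The matrices $H$ of all these strings have the same singular values, so the precision estimate (41) of [1] is the same for all of them. With independent Brownian motions, the gauge transformation would make their least powers equal as well. The gap comes entirely from the common noise.

## VII. CONCLUSIONS

This paper has quantified the effort of prescribed-precision BCT for integrator followers under common additive noise. For first-order followers on undirected graphs, it has given the exact fuel and the best constants in a power bound that involves only leader links and antagonistic edges. For all orders and all digraphs satisfying Assumption 1, one sandpile integral gives the least power with balancing weights, up to a factor depending only on the order.

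The constants in (14) have not been optimized. Unequal or state-dependent diffusion coefficients are not covered. It also remains open whether the lower bounds can be matched when drifts and actuator faults are unknown.
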